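# What Gradient Similarity Saves on Non-Convex Non-I.I.D. Functions: An $\exp(\sqrt{\log})$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of LocalSGD often assume that the clients' gradients stay within $\zeta$ of their average. We determine how many communication rounds this assumption can save for any algorithm, when local steps are free and the dimension is unrestricted. The goal is $\mathbb E\|\nabla f\|^2\le\varepsilon$ from an initial gap $\Delta$. The clients have Hessian similarity $\delta$, and some convex combination of them is $\rho$-weakly convex. Put $\kappa=\max\{1,\min\{\delta\Delta/\varepsilon,\delta/\rho\}\}$. For at least three clients, with $\zeta^2/\varepsilon$ and $\delta\Delta/\varepsilon$ above an absolute constant, we prove the following.

1. Up to constant factors, the min-max number of rounds over all randomized algorithms is
$$\frac{\delta\Delta}{\varepsilon}\exp\Big(-\Theta\Big(\frac{\sqrt{\varepsilon\ln\kappa}}{\zeta}\Big)\Big).$$
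2. For $\rho=0$ and fixed $\delta,\Delta$, an error of $o(1/R)$ after $R$ rounds is possible if and only if $\zeta^2=o(\ln R/R)$.
3. The same law gives the query complexity of a single $L$-smooth, $G$-Lipschitz function under an exact value-and-gradient oracle, with $(\delta,\zeta,\rho)=(L,G,0)$.

## 1 Introduction

Consider $n$ clients and the following problem class.

| | |
|---|---|
| **Model:** | $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$ |
| **Oracle:** | client $i$ draws independent unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$ |
| **$\varepsilon$-solution:** | $\mathbb E\Vert\nabla f(\hat x)\Vert^2\le\varepsilon$ |

An algorithm runs for $R$ rounds. In each round, every client makes $\tau$ adaptive queries, and then all clients share everything they have seen. Queries and output may be arbitrary randomized functions of the available information.

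Let $R^*$ be the least $R$ for which some algorithm finds an $\varepsilon$-solution of every instance satisfying the assumptions below. Here $\tau$ may depend on every parameter except $d$. Thus $R^*$ counts the rounds that local steps cannot remove.

### 1.1 Assumptions

We use the three assumptions under which [Anonymous, 2022] studies LocalSGD.

**Assumption 1** (uniform gradient similarity). $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i,x$.

**Assumption 2** (Hessian similarity). Each $f_i$ is $C^2$, and $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\delta$ for all $i,x$, where $0<\delta\le2L$.

**Assumption 3** (weak convexity). For some $\hat f\in\mathbf{conv}\{f_1,\dots,f_n\}$, the function $\hat f+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

The values $\delta=2L$ and $\rho=L$ impose no restriction on $C^2$ clients. With $\delta/0=\infty$, we write
$$N=\frac{\delta\Delta}{\varepsilon},\qquad \kappa=\max\{1,\min\{N,\delta/\rho\}\}.$$
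The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

### 1.2 Related Work

**LocalSGD and its analyses**

- Under gradient similarity, Koloskova et al. [2020] match the $L\Delta/R$ rate of minibatch SGD (MbSGD) when $\zeta^2=\mathcal O(1/R)$. Woodworth et al. [2020] obtain a gain for convex functions under the same conditioning.
- Under Assumptions 1 and 3, [Anonymous, 2022] obtains $\rho\Delta/R+(L\Delta\zeta/R)^{2/3}$ as $\tau\to\infty$; see also Luo et al. [2025]. This beats MbSGD only when $\zeta^2\lesssim L\Delta/R$. In that regime it is no better than the error $\mathcal O(\zeta^2)$ that one client reaches alone.

**Algorithms without Assumption 1**

- Drift correction gives $\mathcal O(N)$ rounds under Assumption 2 [Patel et al., 2022; Jiang et al., 2024; Tovmasyan et al., 2026].

**Lower bounds**

- For distributed zero-respecting algorithms, Patel et al. [2022] prove the error bound $\Omega(\min\{\zeta^2,\delta\Delta\}/R)$. For $\varepsilon\ll\zeta^2\ll\delta\Delta$, this leaves a gap between $\zeta^2/\varepsilon$ and $\delta\Delta/\varepsilon$ rounds.
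- The hard functions of Carmon et al. [2020] and Arjevani et al. [2023] have gradients as large as $\sqrt{L\Delta}$. They do not settle the complexity under a smaller Lipschitz constant, and the lower bound of Cutkosky et al. [2023] inherits such a restriction.
- Kornowski [2026] and Li and Pan [2026] prove lower bounds for nonsmooth Lipschitz functions, under other notions of stationarity.

**Open problems**

[Anonymous, 2022] asks whether LocalSGD can surpass MbSGD under a conditioning weaker than $\zeta^2=\mathcal O(1/R)$. Two algorithm-independent questions lie behind it.

1. Under what conditioning can *any* method surpass MbSGD?
2. How many rounds do Assumptions 1 and 3 save once one client is no longer enough?

### 1.3 Contributions

1. We give a method that uses $\mathcal O\big(Ne^{-c\sqrt{\varepsilon\ln\kappa}/\zeta}\big)$ rounds and polynomially many local steps, for $\zeta^2\ge\varepsilon$ and $N\ge1$.
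2. We prove a lower bound of the same form for all randomized algorithms, when $n\ge3$ and both $N$ and $\zeta^2/\varepsilon$ exceed an absolute constant. The two bounds answer both questions.
3. We obtain the corresponding query complexity for one smooth Lipschitz function.

## 2 Theory

### 2.1 Convergence analysis

**Theorem 1** (communication complexity). *Make Assumptions 1, 2 and 3.*

1. *If $N\ge1$ and $\zeta^2\ge\varepsilon$, then*
$$R^*\le KN\exp\Big(-c\,\frac{\sqrt{\varepsilon\ln\kappa}}{\zeta}\Big).\tag{1}$$
*The algorithm uses $\tau$ polynomial in $L/\delta$, $N$, $\zeta^2/\varepsilon$ and $\sigma^2/\varepsilon$.*

2. *If $n\ge3$, $N\ge K$ and $\zeta^2\ge K\varepsilon$, then*
$$R^*\ge cN\exp\Big(-K\,\frac{\sqrt{\varepsilon\ln\kappa}}{\zeta}\Big).\tag{2}$$
*This holds even when the oracles return exact values and gradients. For $\rho=0$, one client of the hard instance is the zero function.*

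**Theorem 2** (one Lipschitz function). *Let $Q^*$ be the dimension-free number of exact value-and-gradient queries that a randomized algorithm needs to find an $\varepsilon$-solution of a $G$-Lipschitz function with $L$-Lipschitz gradient and gap at most $\Delta$. If $N:=L\Delta/\varepsilon\ge K$ and $G^2\ge K\varepsilon$, then*
$$cN\exp\Big(-K\frac{\sqrt{\varepsilon\ln N}}{G}\Big)\le Q^*\le KN\exp\Big(-c\frac{\sqrt{\varepsilon\ln N}}{G}\Big).$$

**Remark 1** (the conditioning). Let $L=\delta=\Delta=1$, $\rho=0$ and $n\ge3$, so that MbSGD has rate $1/R$. Solving (1) and (2) for $\varepsilon$ gives the best error after $R$ rounds:

1. It is $\Theta(1/R)$ if $\zeta^2=\Omega(\ln R/R)$.
2. It is $o(1/R)$ if $\zeta^2=o(\ln R/R)$.
3. At the usual conditioning $\zeta^2=1/R$, it is $\Theta\big((\ln\ln R)^2/(R\ln R)\big)$.

**Remark 2** (very similar clients). Fix $\zeta^2/\varepsilon$ at a large constant and take $\rho=0$. The earlier lower bound is then a constant, whereas Theorem 1 gives $R^*=Ne^{-\Theta(\sqrt{\ln N})}$. The saving exceeds every power of $\ln N$ and is smaller than every positive power of $N$. Likewise, gradient descent is optimal up to constants in Theorem 2 exactly when $G^2=\Omega(\varepsilon\ln N)$.

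**Remark 3** (scope). [Anonymous, 2022] also assumes that some convex combination of the clients has a Lipschitz Hessian. Our upper bound does not need this, and for $\rho=0$ our hard instance satisfies it. The lower bound does not cover the stronger requirement that $f$ itself be $\rho$-weakly convex. We do not optimize $\tau$ or determine the constant in the exponent.

### 2.2 Proof sketch

Full proofs are in Appendix A.

**Upper bound.** Measure a move from $x$ to $y$ at scale $m$ by
$$V_m(x,y)=f(x)-f(y)-\frac{\|y-x\|^2}{2m}.$$
The parallelogram law gives
$$V_{2m}(x,u)=V_m(x,y)+V_m(y,u)+\frac{\|u-(2y-x)\|^2}{4m}.\tag{3}$$
After one move, we try to obtain a second one cheaply by searching near $2y-x$. If this fails, every good second move ends far from $2y-x$, and (3) awards a bonus. Either outcome improves the progress per round, and the improvement compounds over $\Theta(\ln\kappa)$ scales. Adding squared deviations from straightness across scales is an idea familiar from Jones [1990].

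**Lemma 3** (descent lemma). *Rescale so that $\delta=1$ and $\varepsilon=2$, and suppose that gradient estimates are sufficiently accurate. Let $J=\lfloor\frac12\log_2\kappa\rfloor$ and $\gamma=1/(416\zeta\sqrt{J+1})$. There is a procedure that starts at any $x$ with $f(x)\le f(0)$ and uses $r\le2^{J+2}$ rounds. It either finds a point with $\|\nabla f\|\le1$ or decreases $f$ by at least $c(1+\gamma)^{J/2}r$.*

**Lower bound.** We need a Lipschitz function of small range whose gradient stays large until all coordinates have been discovered. Write $z_{\ge q}$ for $z$ with its coordinates before $q$ set to zero, and similarly $z_{>q}$ and $z_{\le q}$.

Call a $C^1$ function $B:\mathbb R_+^\ell\to[0,D]$ a *$(D,\Gamma,S)$-ratchet of length $\ell$* if:

- **(R1)** $\nabla B$ is nonnegative, $S$-Lipschitz and of norm at most $\Gamma$. Each $\partial_kB$ vanishes where $z_k=0$, and $z_k\partial_kB$ is bounded.
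- **(R2)** $\|\nabla B(z)\|\ge1/600$ whenever $\frac1{32}\le\|z_{\ge q}\|\le\frac18$ for some $q$.

**Lemma 4** (ratchet lemma). *Let $C\ge1$, $\ell\ge1$, and let $H\ge3+\sqrt{\ln\ell}/C$ be an integer. There is a $(2^H\ell,\,100C,\,KC^2)$-ratchet of length $\ell$.*

The proof first builds a set of points and values in which one can always ascend, and in which deleting recent coordinates has a controlled cost. It then takes a Lipschitz envelope, followed by a concave hull in the *squared* coordinates. The hull rules out stationary points on ridges between competing ascent routes. Finally, we add terms that reveal coordinates one at a time and split them between two groups of clients. The factor $2^H$ becomes the exponential in (2).

## 3 Conclusion

| Result | Rounds | Applies to |
|---|---|---|
| [Anonymous, 2022] | $\mathcal O(\rho\Delta/\varepsilon+L\Delta\zeta/\varepsilon^{3/2})$ | LocalSGD |
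| [Patel et al., 2022] | $\mathcal O(N)$ | drift correction |
| [Patel et al., 2022] | $\Omega(\min\{\zeta^2/\varepsilon,N\})$ | zero-respecting methods, without Assumption 3 |
| **Theorem 1** | $N\exp(-\Theta(\sqrt{\varepsilon\ln\kappa}/\zeta))$ | min-max over all randomized methods |

Table 1: Round complexity with free local steps, for $n\ge3$, $N\ge K$ and $\zeta^2\ge K\varepsilon$.

## References

Anonymous. On the convergence of LocalSGD on non-convex non-i.i.d. functions. Submitted to *NeurIPS*, 2022.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

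A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

X. Jiang, A. Rodomanov, and S. Stich. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

P. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

R. Luo, S. Stich, S. Horváth, and M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. *AISTATS*, 2025.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

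R. T. Rockafellar and R. Wets. *Variational Analysis*. Springer, 1998.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Techniques

### A.1 Basic techniques

Inequalities, products, quotients and positive parts of vectors are coordinatewise. We write $e_i$ for the $i$th basis vector. We use two standard facts.

**Lemma 5** [Zinkevich, 2003]. *Projected gradient steps on a ball of diameter $D$, with arbitrary directions $\|g_t\|\le G$ and stepsize $D/(G\sqrt T)$, satisfy $\frac1T\sum_{t=1}^T\langle g_t,w_t-u\rangle\le DG/\sqrt T$ for every $u$ in the ball.*

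**Lemma 6** (Moreau envelope; see Rockafellar and Wets [1998]). *If $u-\lambda\|\cdot\|^2$ is finite and concave, then $B(z)=\max_y[u(y)-2\lambda\|y-z\|^2]$ has a unique maximizer $y(z)$. Its gradient is $4\lambda(y(z)-z)$ and is $K\lambda$-Lipschitz.*

### A.2 Proof of the descent lemma and the upper bounds

Rescale so that $\delta=1$ and $\varepsilon=2$. Then $\Delta=2N$ and $\zeta\ge1$. Set $\beta=2^{-10}/(J+1)$, so that $\gamma=\sqrt\beta/(13\zeta)$.

"Polynomial" means polynomial in $L,\Delta,\zeta,\sigma$. Each gradient is estimated by a minibatch mean. For now, assume that every estimate has error at most $\iota$, where $1/\iota\ge64$ is a sufficiently large polynomial. Every round below uses polynomially many estimates.

The first step is the corrected proximal step of Shamir et al. [2014] and Jiang et al. [2024].

**Lemma 7.** *Let $f(x)\le f(0)$. In two rounds we can find $y$ and either certify $\|\nabla f(y)\|\le1$ or guarantee $V_1(x,y)\ge2^{-8}$.*

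*Proof.* Compute $g$ within $2\iota$ of $\nabla f(x)-\nabla f_1(x)$, and let
$$\phi(y)=f_1(y)+\langle g,y\rangle+\tfrac32\|y-x\|^2.$$
With $r=\|y-x\|$, Assumption 2 gives
$$\phi(y)-\phi(x)\ge f(y)-f(x)+r^2-2\iota r\ge-\Delta-1.$$
Client 1 runs gradient descent on $\phi$ from $x$ with stepsize $1/(L+3)$, until the estimated gradient has norm at most $1/4$. Each step lowers $\phi$ by at least $1/(64(L+3))$, so polynomially many steps suffice.

At the final point, $f(x)-f(y)\ge r^2-2\iota r$ and $\|\nabla f(y)\|\le\frac14+3\iota+4r$. If $r\le1/8$, the gradient norm is at most 1. Otherwise $V_1(x,y)\ge r^2/4\ge2^{-8}$. □

**Lemma 8.** *Let $1\le m\le N$, $m\rho\le1$, $f(x)\le f(0)$, $V_m(x,y)\ge0$ and $z=2y-x$. In one round we can find $w$ such that*
$$V_m(y,w)\ge V_m(y,u)-6\zeta\|u-z\|-\beta\quad\text{whenever }V_m(y,u)\ge0.\tag{4}$$
*In one more round we can estimate $V_{2m}(x,w)$ within $\beta/2$.*

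*Proof.* The ball of radius $\sqrt{2m\Delta}$ around $y$ contains $z$ and every such $u$. The function $\psi(w)=\hat f(w)+\|w-y\|^2/(2m)$ is convex.

Client 1 runs the projected subgradient method for $\psi+3\zeta\|\cdot-z\|$ on this ball, using $\nabla f_1$ in place of $\nabla\hat f$. The directions have polynomial norm and error at most $2\zeta+\iota$. By Lemma 5, after polynomially many steps,
$$\operatorname*{avg}_t\big[\psi(w_t)+3\zeta\|w_t-z\|\big]\le\psi(u)+3\zeta\|u-z\|+2\zeta\operatorname*{avg}_t\|w_t-u\|+\beta.$$
Let $w=\operatorname{avg}_tw_t$. The triangle inequality and Jensen's inequality give
$$\psi(w)+\zeta\|w-z\|\le\psi(u)+5\zeta\|u-z\|+\beta.$$
Since $f-\hat f$ is $\zeta$-Lipschitz, (4) follows.

For the estimate, each client computes $f_i(x)-f_i(w)$ by a Riemann sum of gradients along the segment. □

*Proof of Lemma 3.* For $0\le j\le J$, put
$$b_j=2^{-9}-j\beta\ge2^{-10},\qquad\theta_j=\frac{2^{-9}}{100}(1+\gamma)^j,\qquad\Pi_j(q)=b_j2^j+\theta_j\frac{q^2}{2^j}.$$
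The procedure $\mathsf{Move}_j(x)$ returns a point and a *charge* $q$.

- $\mathsf{Move}_0(x)$ applies Lemma 7. If $y$ is certified, the whole algorithm stops. Otherwise it returns $(y,10)$.
- $\mathsf{Move}_{j+1}(x)$ computes $(y,q_1)=\mathsf{Move}_j(x)$ and applies Lemma 8 with $m=2^j$.
  - If the estimate of $V_{2m}(x,w)$ is at least $\Pi_{j+1}(q_1+1)+\beta/2$, it *accepts* and returns $(w,q_1+1)$.
  - Otherwise it computes $(u,q_2)=\mathsf{Move}_j(y)$ and returns $(u,q_1+q_2)$.

We claim that every output $(y,q)$ of $\mathsf{Move}_j(x)$ satisfies $V_{2^j}(x,y)\ge\Pi_j(q)$. This holds for $j=0$ and after an acceptance.

Consider a rejection. Set $s_i=\theta_jq_i^2/m^2$, $s=(s_1+s_2)/2$ and $h=\|u-(2y-x)\|/m$. By induction, (3) and (4),
$$\frac{V_{2m}(x,w)}{2m}\ge b_j+s-3\zeta h-\frac\beta2.$$
On the other hand, $q_1+1\le1.1q_1$ and $\gamma\le0.1$, so rejection implies
$$\frac{V_{2m}(x,w)}{2m}\le b_{j+1}+\frac{s_1}3+\frac\beta2.$$
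Hence $3\zeta h\ge s-s_1/3\ge s/3$. Using (3) again and the AM–GM inequality,
$$\frac{V_{2m}(x,u)}{2m}\ge b_j+s+\frac{h^2}8\ge b_{j+1}+s+\beta+\frac{s^2}{648\zeta^2}\ge b_{j+1}+(1+\gamma)s.$$
The right side is at least $\Pi_{j+1}(q_1+q_2)/(2m)$, which proves the claim.

A completed call to $\mathsf{Move}_J$ therefore lowers $f$ by at least $2\sqrt{b_J\theta_J}\,q\ge c(1+\gamma)^{J/2}q$. Each node of its recursion tree uses two rounds. The charge counts 10 per leaf and 1 per acceptance, and there are fewer rejections than leaves. So there are at most $q$ nodes. Any call, completed or not, has at most $2^{J+1}$ nodes. □

*Proof of (1).* Apply $\mathsf{Move}_J$ repeatedly from $0$. The total decrease is at most $2N$, so the algorithm stops within
$$KN(1+\gamma)^{-J/2}+2^{J+2}$$
rounds. Since $4^J\le N$, the second term is absorbed by the first. This is the bound in (1).

It remains to remove the accuracy assumption. A completed call with decrease $t$ and displacement $r$ satisfies $t\ge2^{-10}2^J+r^2/2^{J+1}\ge r/23$. So the output has norm at most $23\Delta+1$ when all estimates are accurate. Return $0$ if this bound, the round budget or the local-step budget is exceeded. Then $\|\nabla f(\hat x)\|^2$ is always bounded by a polynomial $P$.

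By Chebyshev's inequality and a union bound, polynomial minibatches make all estimates accurate with probability at least $1-1/P$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le2$. □

*Proof of the upper bound in Theorem 2.* Rescale to $L=1$ and $\varepsilon=2$, and put $\zeta=G$. Replace Lemma 7 by $y=x-\frac12\nabla f(x)$, which gives $V_1\ge1/4$ unless $\|\nabla f(x)\|\le1$. In Lemma 8, let $w$ minimize $\|w-y\|^2/(2m)+G\|w-z\|$. Since $f$ is $G$-Lipschitz, (4) holds without any query. Each node now costs $\mathcal O(1)$ queries, and the rest of the proof is unchanged. □

### A.3 Proof of the ratchet lemma

Put $D=2^H\ell$.

**Step 1: records.** A *record* of height $j\le\ell$ is an integer sequence $w=(0=w_0<w_1<\dots<w_j=W)$. It describes $W$ ascent steps, called *cells*, stored in $j$ coordinates: cell $t\in(w_{i-1},w_i]$ belongs to coordinate $i$. The *age* of cell $t$ is $\alpha=W+1-t$. There are two operations.

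- The *extension* $w^+$ appends $W+1$, if $j<\ell$.
- The *merge* $w^i=(w_0,\dots,w_{i-1},W)$ moves all later cells to coordinate $i$, for $1\le i\le j$.

For $k\in[H]$, let $i_k$ be the largest maximizer in
$$M_k=\max_{0\le i\le j}(w_i-2^ki),$$
and put $A_k=W-w_{i_k}$. Define
$$\operatorname{val}(w)=W-\frac2H\sum_{k=1}^HM_k.$$
Since $M_k\ge\max\{0,W-D\}$, we have $\operatorname{val}(w)\le\min\{W,2D-W\}\le D$.

Give a cell of age $\alpha$ the vector
$$\mu(\alpha)=\Big(1,\ \frac{\sqrt\alpha}{HC},\ \Big(\frac{\alpha}{\sqrt{HA_k}}\mathbf 1_{\alpha\le A_k}\Big)_{k\in[H]}\Big),$$
where entries with $A_k=0$ are zero. Define $z(w)\in\mathbb R^\ell_+$ by letting $z_i(w)^2$ be the sum of $\|\mu(\alpha)\|^2$ over the cells of coordinate $i$. Put $r_i=\|z(w)_{>i}\|$.

**Lemma 9.**

*(a) If $j<\ell$ and $\operatorname{val}(w)\ge0$, then $\operatorname{val}(w^+)=\operatorname{val}(w)+1$ and $\|z(w^+)-z(w)\|\le2$.*

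*(b) For $1\le i\le j$, we have $z(w^i)\le z(w)_{\le i}+r_ie_i$ and $\operatorname{val}(w^i)\ge\operatorname{val}(w)-19Cr_i$.*

*Proof.* (a) Since $2^k>1$, extension preserves $M_k$ and $i_k$. All ages and all $A_k$ increase by one. Regard the new cell as having had age 0 and vector 0. We use
$$(\sqrt{\alpha+1}-\sqrt\alpha)^2\le\frac1{\alpha+1},\qquad 0\le\frac{\alpha+1}{\sqrt{A+1}}-\frac{\alpha}{\sqrt A}\le\frac1{\sqrt{A+1}}\quad(0\le\alpha\le A),$$
with $0/0=0$. The triangle inequality within each coordinate gives
$$\|z(w^+)-z(w)\|^2\le1+\frac{1+\ln(W+1)}{H^2C^2}+1.$$
Now $W\le2^{H+1}\ell$, so the choice of $H$ makes the middle term at most 1.

(b) The merge replaces $M_k$ by $\max\{M_k,W-2^ki\}$. Each $A_k$ is unchanged or becomes zero, and ages are unchanged. So no cell vector grows, which proves the first assertion.

Let $a=W-w_i$ and $d_k=(W-2^ki-M_k)_+$, the increase of $M_k$. We claim that
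$$\sum_kd_k\le3a+\sum_{k:\,A_k\le2a}A_k.\tag{5}$$
Always $d_k\le a$, since $M_k\ge w_i-2^ki$. Use this for the largest index $k^*$ with $d_{k^*}>0$. Any other index with $d_k>0$ satisfies
$$d_k=A_k+2^k(i_k-i).$$
For such $k$ we show that $A_k\le2a$. This is clear if $i_k\ge i$. If $i_k<i$, then $d_{k^*}>0$ and the maximality of $i_k$ give
$$A_k>2^{k^*}(i-i_k)\ge2\cdot2^k(i-i_k)\ge2(w_i-w_{i_k})=2(A_k-a).$$

Next, $i_k$ is nonincreasing in $k$. Put $p_k=\max\{i_k,i\}$ and $p_{H+1}=i$. Maximality gives $2^k(p_k-p_{k+1})\le w_{p_k}-w_{p_{k+1}}$. Hence
$$\sum_k2^k(p_k-i)\le2\sum_k2^k(p_k-p_{k+1})\le2a,$$
which proves (5).

The cells after coordinate $i$ have ages $1,\dots,a$. The second entry of $\mu$ gives $r_i\ge a/(\sqrt2HC)$. The last $H$ entries and the Cauchy–Schwarz inequality give
$$r_i^2\ge\frac1{24H}\sum_{A_k\le2a}A_k^2\ge\frac1{24}\Big(\frac1H\sum_{A_k\le2a}A_k\Big)^2.$$
So the value drops by $\frac2H\sum_kd_k\le(6\sqrt2C+2\sqrt{24})r_i\le19Cr_i$. □

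**Step 2: states.** For a record $w$, an index $1\le i\le j$ and $\theta\in[0,r_i]$, define a *state* of height $i$ by
$$(z,v)=\big(z(w)_{\le i}+\theta e_i,\ \operatorname{val}(w)-20Cr_i+\theta\big).$$
Also include $(0,0)$, of height 0. Every state has $v\le D$. Its coordinates are at least 1 up to its height and zero afterwards. The states with $v\ge0$ form a compact set. States have two further properties.

- **Ascent.** If $v\ge0$ and $i<\ell$, there is a state $(z',v')$ with $v'\ge v+1$ and $z'\le z+h$, where $h\ge0$, $\|h\|\le3$ and $h_{>i+1}=0$.

  If $\theta\le r_i-1$, increase $\theta$ by one. Otherwise Lemma 9(b) gives $z(w^i)\le z+e_i$ and $\operatorname{val}(w^i)\ge v$, and we apply Lemma 9(a) to $w^i$. For $(0,0)$, extend the record of height 0.

- **Deletion.** For $1\le q<i$ there is a state $(z_{\le q},v')$ with $v'\ge v-21C\|z_{>q}\|$.

  Use the same record with index $q$ and $\theta=0$. The loss is $20C(r_q-r_i)+\theta$, and both $r_q-r_i$ and $\theta$ are at most $\|z_{>q}\|$.

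**Step 3: the Lipschitz envelope.** Put $\Gamma=100C$ and, for $x\in\mathbb R^\ell_+$,
$$U(x)=\max_{\text{states }(z,v)}\big[v-\Gamma\|(z-x)_+\|\big].$$
Then $U$ is $\Gamma$-Lipschitz and $0\le U\le D$.

**Lemma 10.** *If $q\in[\ell]$ and $\|x_{\ge q}\|\le1/2$, there is $h\ge0$ with $\|h\|\le3$, $h_{>q}=0$ and $U(x+h)\ge U(x)+1$.*

*Proof.* Take a maximizing state $(z,v)$, which has $v\ge0$. If its height is below $q$, use Ascent.

Otherwise let $g=(z-x)_+$. Then $g_q\ge1/2$ and $\|z_{>q}\|\le2\|g\|$. If $\|g_{\le q}\|<\|g\|/2$, Deletion loses at most $42C\|g\|$ in value and saves at least $50C\|g\|$ in penalty. This contradicts maximality, so $\|g_{\le q}\|\ge\|g\|/2$.

Take $h=g_{\le q}/(2\|g_{\le q}\|)\le g$. Then
$$\|g\|^2-\|g-h\|^2=\|g_{\le q}\|-\tfrac14\ge\tfrac14\|g\|.$$
The penalty therefore falls by at least $\Gamma/8\ge1$. □

**Step 4: the concave hull in squared coordinates.** For *weights* $0\le a_1\le\dots\le a_\ell$, and for $y\in\mathbb R^\ell$, define
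$$U^*(a)=\sup_{x\ge0}\big[U(x)-\langle a,x^2\rangle\big],\qquad \widehat U(y)=\min_{a:\ a_\ell\le\Gamma^2}\big[\langle a,y^2\rangle+U^*(a)\big].$$
Both take values in $[0,D]$, and $U^*$ is convex and lower semicontinuous.

For $s>0$ and $x'=x/(1+sa)$, we have
$$\Big\langle\frac a{1+sa},x^2\Big\rangle=\langle a,x'^2\rangle+\frac{\|x-x'\|^2}s.$$
Since $U$ is $\Gamma$-Lipschitz, it follows that
$$U^*\Big(\frac a{1+sa}\Big)\le U^*(a)+\frac{s\Gamma^2}4.\tag{6}$$

**Lemma 11.** *Let $a$ attain the minimum in $\widehat U(y)$. Then $2\|ay\|\le\Gamma$. If $\frac1{32}\le\|y_{\ge q}\|\le\frac14$ for some $q$, then also $2\|ay\|\ge1/600$.*

*Proof.* Compare $a$ with $a/(1+sa)$, use (6), and let $s\downarrow0$. This gives $\|ay\|^2\le\Gamma^2/4$.

For the lower bound, if $a_q>1/36$ then $\|ay\|\ge a_q\|y_{\ge q}\|\ge1/1152$. So assume $a_q\le1/36$, and set
$$a'=a+36a^2+2\cdot\mathbf 1_{\ge q}.$$
We claim that $U^*(a')\le U^*(a)-\frac12$. Fix $x\ge0$. If $\|x_{\ge q}\|>1/2$, then $\langle a'-a,x^2\rangle\ge1/2$. Otherwise take $h$ from Lemma 10:
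$$\begin{aligned}U(x)+1&\le U^*(a)+\langle a,x^2\rangle+2\langle ax,h\rangle+a_q\|h\|^2\\&\le U^*(a)+\langle a+36a^2,x^2\rangle+\tfrac14+\tfrac14.\end{aligned}$$
In both cases $U(x)-\langle a',x^2\rangle\le U^*(a)-\frac12$, as claimed.

The weights $a''=a'/(1+a'/\Gamma^2)\le a'$ are admissible in $\widehat U$. By (6), $U^*(a'')\le U^*(a)-\frac14$. Minimality of $a$ now gives
$$\tfrac14\le\langle a'-a,y^2\rangle\le36\|ay\|^2+\tfrac18,$$
so $\|ay\|\ge1/17$. □

**Step 5: smoothing.** The function $\widehat U-\Gamma^2\|\cdot\|^2$ is concave. Let
$$B(z)=\max_y\big[\widehat U(y)-2\Gamma^2\|y-z\|^2\big]\in[0,D].$$
By Lemma 6, $\nabla B$ is $KC^2$-Lipschitz.

The expression $\langle a,y^2\rangle+U^*(a)-2\Gamma^2\|y-z\|^2$ is convex in $a$, on a compact set, and uniformly strongly concave in $y$. So it has a saddle point $(a,y)$. There $a$ attains $\widehat U(y)$, and
$$\nabla B(z)=4\Gamma^2(y-z)=2ay,\qquad y=\frac z{1-a/(2\Gamma^2)}.$$
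For $z\ge0$ this gives $z\le y\le2z$ and $0\le z_k\partial_kB\le2\langle a,y^2\rangle\le2D$. Together with Lemma 11, these formulas give (R1) and (R2). Lemma 4 is proved. □

### A.4 Proof of the lower bounds

We use the odd/even split of Arjevani and Shamir [2015] and a smooth indicator of small tails as in Arjevani et al. [2023]. The random rotation and soft projection follow Woodworth and Srebro [2016] and Carmon et al. [2020].

**Chains.** Assign each coordinate of $\mathbb R^p$ a *stage* in $[T]$, where $T$ is even and coordinate $p$ has stage $T$. A function is *blind at $j$* if it does not depend on the coordinates of stage $\ge j$ as long as they all lie in $[-\frac12,\frac12]$.

A *chain* of length $T$, range $\Lambda\ge1$ and slope $\Gamma\ge1$ is a pair of functions $Q^+,Q^-$, with mean $Q$, such that:

- **(C1)** $Q^+$ is blind at every odd $j$, and $Q^-$ is blind at every even $j$.
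- **(C2)** $\|\nabla Q(x)\|\ge c$ whenever $x\ge-1$ and $x_p\le1$.
- **(C3)** $\partial_kQ(x)\ge0$ if $x_k\le0$ or $k=p$, and $\langle\nabla Q(x),x\rangle$ is bounded above.
- **(C4)** $|Q^\pm|\le K\Lambda$, $\|\nabla Q^\pm\|\le K\Gamma$, and $\nabla Q^\pm$ is $K$-Lipschitz.

Fix smooth nondecreasing functions $\Psi,\Phi\ge0$. Let $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Then
$$Q^-=2\Phi(x_1),\qquad Q^+=2\Psi(x_1)\Phi(x_2)\tag{7}$$
is a chain of length 2, range 1 and slope 1.

The next lemma worsens the constants in (C2) and (C4). We apply it only three times, so they stay absolute.

**Lemma 12** (insertion). *Take a chain of length $T$, range $\Lambda$ and slope $\Gamma\le\Lambda$, and a $(D,\Gamma',K\Lambda)$-ratchet $B$ of length $\ell\ge0$. Then there is a chain $F^\pm$ of length $(\ell+1)T$, range $\Lambda(D+1)$ and slope $\Gamma+\Gamma'$. The function $F^0$ in (8) is blind at every stage, and $\|\nabla F^\pm-\nabla F^0\|\le K\Gamma$.*

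*Proof.* Use $\ell+1$ copies $x^1,\dots,x^{\ell+1}$ of the chain's variables, with stages numbered consecutively. Let $t_k$ be the last coordinate of $x^k$. Put $z_k=(t_k/\Lambda-1)_+$ for $k\le\ell$, and $z_{\ge\ell+1}=0$. Define
$$\chi_k=\Psi(16z_{k-1}-\tfrac12)\big(1-\Psi(16\|z_{\ge k}\|)\big),\qquad k\in[\ell+1],$$
omitting the first factor for $k=1$.

A nonzero $\chi_k$ requires $\|z_{\ge k}\|<1/16$ and, if $k>1$, $z_{k-1}>1/16$. So at most one is nonzero. Also $\nabla\chi_k=0$ wherever $\chi_k\in\{0,1\}$. In the variables $t$, the gradient $\nabla\chi_k$ has norm at most $K/\Lambda$ and is $K/\Lambda^2$-Lipschitz.

Let $\Theta(t)=\int_0^t\Psi(s)\big(1-\Psi(s/(4\Lambda))\big)\,ds$. It lies in $[0,4\Lambda]$ and has slope 1 on $[1,2\Lambda]$. For a small constant $\eta>0$, set
$$F^0=\Lambda B(z),\qquad F^\pm=F^0+\eta\sum_{k=1}^{\ell+1}\chi_k\big(Q^\pm(x^k)+\Theta(t_k)\big).\tag{8}$$

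*(C4).* By (R1), $F^0$ is $C^1$ with gradient $\nabla B(z)$. Each bracket in (8) is at most $K\Lambda$ in size and has gradient norm at most $K\Gamma\le K\Lambda$. The product rule and the disjoint supports give (C4) and the bound on $\nabla F^\pm-\nabla F^0$.

*(C1).* Suppose that stage $j$ lies in copy $k$ and all coordinates of stage $\ge j$ lie in $[-\frac12,\frac12]$. Then $z_{\ge k}=0$, $\Theta(t_k)=0$, and $\chi_{k'}=0$ for $k'>k$. So $F^0$ is blind, and blindness of $F^\pm$ follows from that of $Q^\pm(x^k)$.

*(C3).* Locally, $z$ does not depend on nonpositive coordinates or on $t_{\ell+1}$, which gives the sign conditions. A derivative $\partial\chi_k/\partial t_i$ is nonzero only when $t_i\in[\Lambda,2\Lambda]$. With (R1) and (C3) for $Q$, this bounds $\langle\nabla F(x),x\rangle$ above.

*(C2).* Suppose first that some $\|z_{\ge q}\|$ lies in $[\frac1{32},\frac18]$. The gradient of $F$ in $(t_1,\dots,t_\ell)$ is the sum of $\nabla B\ge0$, another nonnegative vector, and a vector of norm at most $K\eta$. Its norm is at least $1/1200$ for small $\eta$.

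Otherwise let $k\le\ell+1$ be the first index with $\|z_{\ge k}\|<1/32$. If $k>1$, then $z_{k-1}>3/32$. Hence $\chi_k=1$, and $t_k\le2\Lambda$. The gradient in $x^k$ is $\eta\nabla Q(x^k)$ plus at least $\eta\Theta'(t_k)\ge0$ in its last coordinate, where $\partial_pQ\ge0$. Its norm is at least $\eta c$ if $t_k\le1$, and at least $\eta$ otherwise. □

*Proof of (2).*

**Step 1: three insertions.** For small absolute constants $c_1,c_2\le1$, let
$$C=\min\Big\{\frac{c_1\zeta}{\sqrt\varepsilon},\sqrt{1+\ln\kappa}\Big\}\ge1,\qquad H=3+\Big\lceil\frac{\sqrt{\ln\kappa}}C\Big\rceil\le5+\frac{\sqrt{\varepsilon\ln\kappa}}{c_1\zeta},$$
$$\ell_2=\min\Big\{\lfloor\kappa\rfloor,\Big\lfloor\frac{c_2N}{2^HC^2}\Big\rfloor\Big\},\qquad\Lambda=2^HC^2\ell_2,\qquad\ell_3=\Big\lfloor\frac{c_2N}\Lambda\Big\rfloor-1.$$
Since $2^HC^2\le N^{o(1)}$, we have $\ell_2\ge1$ for $N\ge K$. If $\ell_2<\lfloor\kappa\rfloor$, then $\ell_3=0$. If $\ell_2=\lfloor\kappa\rfloor$, then $\kappa<\Lambda\le N$, and so $\delta/\rho\le\kappa$. Thus
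$$\ell_3=0\quad\text{or}\quad\Lambda\ge\delta/\rho.\tag{9}$$

Fix a smooth nondecreasing $\psi$ that equals $t^2$ on $[0,\frac18]$ and is constant on $[1,\infty)$. Then $\sum_{k\le\ell}\psi(z_k)$ is a $(K\ell,K\sqrt\ell,K)$-ratchet, which we call *separable*. Starting from (7), insert successively into:

1. the separable ratchet of length $\lceil C^2\rceil$, which gives range $C^2$ and slope $C$;
2. the ratchet of Lemma 4 of length $\ell_2$, which gives range $\Lambda$ and slope $C$;
3. the separable ratchet of length $\ell_3$.

The final chain $F^\pm$ has length
$$T\ge C^2\ell_2(\ell_3+1)\ge c_22^{-H-1}N.\tag{10}$$
It satisfies $|F^\pm|\le Kc_2N$ and $\|\nabla F^\pm-\nabla F^0\|\le KC$. Moreover, $\nabla F^0$ is $K/\Lambda$-Lipschitz, and $F^0=0$ if $\ell_3=0$.

To handle negative coordinates, let
$$E(u)=\sqrt{1+\|(-u-\tfrac12)_+\|^2},\qquad P=F-E.$$
The function $E$ is blind at every stage, and its gradient is $K$-Lipschitz with norm at most 1. The vector $-\nabla E$ is nonnegative and supported where $u_k<-\frac12$. Its norm is at least $2/5$ if some $u_k<-1$. By (C2) and (C3), for some finite $M$,
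$$\|\nabla P(u)\|\ge c\ \text{ whenever }u_p\le1,\qquad\langle\nabla P(u),u\rangle\le M\ \text{ for all }u.\tag{11}$$

**Step 2: the clients.** Let $O\in\mathbb R^{d\times p}$ have uniformly random orthonormal columns. For a large radius $b$, put
$$s(x)=\frac{x}{\sqrt{1+\|x\|^2/b^2}},\qquad u(x)=O^\top s(x).$$
Then $\|s\|\le b$. The Jacobian $s'$ is symmetric, has norm at most 1 and is $K/b$-Lipschitz. Its least eigenvalue is $(1+\|x\|^2/b^2)^{-3/2}$, attained in the direction of $s(x)$.

Let $n'=\lfloor(n-1)/2\rfloor$ and $\nu=n/(2n')\le2$. Give $n'$ clients the function $f_+$, another $n'$ clients $f_-$, and the remaining clients (at least one) $f_0$:
$$f_0=-F^0(u(x)),\qquad f_\pm=f_0+\nu\Big[\sqrt{b^2+\|x\|^2}-(F^\pm-F^0-E)(u(x))\Big].$$
Their average is $f=\sqrt{b^2+\|x\|^2}-P(u(x))$.

For large $b$, all client gradients are $K$-Lipschitz and $\nabla f_0$ is $K/\Lambda$-Lipschitz. Client gradients differ by at most $KC$, and the gap is at most $Kc_2N$. By (11),
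$$\|\nabla f(x)\|^2\ge\|s'(x)O\nabla P(u(x))\|^2+\frac{\|s(x)\|^2}{b^2}-\frac{2M}b.$$
Use the first term when $\|x\|\le b$ and the second otherwise. For large $b$ this gives
$$\|\nabla f(x)\|\ge c\quad\text{whenever }u_p(x)\le1.\tag{12}$$

Finally, convolve all clients with the same smooth symmetric kernel, of sufficiently small constant radius at most $1/8$. They become $C^\infty$, and the bounds above persist with adjusted constants.

**Step 3: at most two stages per round.** Fix an algorithm with $R\le T/2$, any $\tau$, and its random seed. Consider a surrogate execution with modified oracles. In round $r$, the clients holding $f_+$ use $O$ with its columns of stage $\ge2r-1$ set to zero. The other clients use $O$ with its columns of stage $\ge2r$ set to zero.

Each surrogate query $x$ depends only on the columns retained for its client in that round. Given those columns, each removed column $o$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Hence
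$$\mathbb E\langle o,s(x)\rangle^2\le\frac{b^2}{d-p}.$$
The same holds for the output and the columns of stage $\ge2R$. For large $d$, a union bound makes all these inner products smaller than $1/4$ in absolute value, with probability at least $1/2$.

On that event, blindness implies that the true and modified functions agree near every query, also after convolution. By induction the two executions coincide. The output then has $|u_p|<1/4$, and (12) applies. Averaging over the seed and then fixing $O$, we obtain an instance with $\mathbb E\|\nabla f(\hat x)\|^2\ge c_3$, an absolute constant.

**Step 4: scaling.** Let $K_0$ bound the constants in Step 2. Neither $K_0$ nor $c_3$ depends on $c_1,c_2$. Replace each $f_i(x)$ by $(g^2/\lambda)f_i(\lambda x/g)$, where $g^2=2\varepsilon/c_3$ and $\lambda=\delta/(2K_0)$.

- Each client's gradient is $\delta/2$-Lipschitz. This gives $L$-smoothness and Assumption 2.
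- Gradients differ by at most $K_0gC\le\zeta$ for small $c_1$.
- The gap is at most $K_0c_2Ng^2/\lambda\le\Delta$ for small $c_2$.
- By (9), $f_0$ is zero or its gradient is Lipschitz with constant $\delta/(2\Lambda)\le\rho$. This gives Assumption 3, with $f_0=0$ when $\rho=0$.

The error is at least $2\varepsilon$, so $R^*>T/2$. Now (10) and the bound on $H$ give (2). □

*Proof of the lower bound in Theorem 2.* Take $n=3$, $\delta=L$, $\zeta=G$ and $\rho=0$ above. One client is zero, so Assumption 1 says that $f$ is $G$-Lipschitz. One round simulates a value-and-gradient query to $f$. Therefore (2) also bounds $Q^*$ from below. □
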